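# Risk Aversion Stops Thompson Sampling from Exploring: Worst-Case Regret under Matérn Models

Claude

*Autonomous unpublished manuscript*

## Abstract

*Thompson sampling* (TS) with a Gaussian process has sublinear Bayesian regret for maximizing the *conditional value-at-risk* (CVaR) of a black-box function. For risk-neutral objectives, worst-case guarantees are obtained by inflating the sampling variance. We show that this approach fails under risk aversion. We consider finitely many decisions, a Matérn model of smoothness $\nu$ on an $n$-dimensional environment, and queries at environmental values of maximal variance. With the usual inflation, TS has linear regret for every law-invariant concave risk measure except the mean, on every function in the reproducing kernel Hilbert space that has a suboptimal decision. With independent priors across decisions and Gaussian noise, the best worst-case regret for CVaR over all inflation schedules is $\Theta(T/(\log T)^{\nu/n})$. For a smoothed CVaR in that setting, the best regret exponent jumps from $1/2$ to $1$ when $n$ exceeds $2\nu$. For $L^2$-Lipschitz risk measures, linearizing at the posterior mean before sampling restores a worst-case regret of $O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximum information gain.

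## 1 Introduction

Many designs are tuned in a simulator and then deployed in an environment that nobody controls. *Bayesian optimization* (BO) of risk measures [6] models this by maximizing $\rho[f(\mathbf x,\mathbf W)]$, where $f$ is a black-box function, $\mathbf W$ is an environmental random variable, and $\rho$ penalizes bad outcomes. For CVaR, Nguyen, Dai, Low, and Jaillet [15] proposed an optimistic algorithm, CV-UCB, and a TS algorithm, CV-TS. They bounded the regret of CV-TS on average over the *Gaussian process* (GP) prior.

A user faces one fixed function, so it is natural to ask for a guarantee on every function of bounded norm in the *reproducing kernel Hilbert space* (RKHS). CV-UCB has one [14]. For risk-neutral TS, the standard way to get one is to widen the sampling distribution [3, 9]. We determine whether this works under risk aversion, for finite decision sets, Matérn models, and environmental values chosen by near-maximal variance.

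First, the standard inflation gives linear regret for every law-invariant concave risk measure except the mean. This holds for every function in the RKHS that has a suboptimal decision (Theorem 1).

Second, we find the best that any inflation can do when the decisions have independent priors and the noise is Gaussian (Theorems 2 and 3):

| Risk measure | Dimension | Best worst-case regret of TS |
|---|---|---|
| CVaR | every $n$ | $\Theta(T/(\log T)^{\nu/n})$ |
| Law-invariant and coherent, not the mean | every $n$ | $\Omega(T/(\log T)^{\nu/n})$ |
| Smoothed CVaR | $n>2\nu$ | $\Theta(T/(\log T)^{2\nu/(n-2\nu)})$ |
| Smoothed CVaR | $n\le2\nu$ | $T^{1/2+o(1)}$ |

The CVaR lower bound also holds for the original CV-TS when evaluations are noise-free and the environment grid is fine enough.

Third, a small change to TS gives worst-case regret $O(\sqrt{T\gamma_T\log T})$ for $L^2$-Lipschitz risk measures in every dimension (Theorem 4). This is the order of the Bayesian bound in [15].

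The cause of the failure is that a posterior sample fluctuates in $\mathbf w$, and a risk measure charges for these fluctuations as if they were real risk. The charge is largest for the least explored decisions. It can far exceed the randomness of the sampled score, and inflation increases it at least as fast as that randomness.

**Related works.** The closest negative results concern semi-bandits. Building on Wang and Chen [23], Zhang and Combes [24] show that TS with uniform priors has minimax regret $T^{1-O(1/d)}$ with $d$ items. We use their idea that a concentrated sample rarely selects a neglected decision. Hamidi and Bayati [12] obtain linear regret for uninflated linear TS when the dimension is of order $\log T$. In their setting inflation is the cure, as it is for risk-neutral GPs [9, 17]. Abeille and Lazaric [2] explain its success through the convexity of the optimal value.

TS does succeed in risk-averse bandits where outcomes are observed directly and the posterior is over outcome distributions [4, 8]. Here the posterior is over functions. The bias of such posteriors for nonlinear functionals is a known obstacle to Bernstein–von Mises theorems [7]. The distinction between first- and second-order risk aversion is due to Segal and Spivak [18].

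## 2 Background

### 2.1 Risk Measures and Their Premiums

Let $\mathbf W$ be uniform on $\mathbb W=[0,1]^n$. For a bounded function $u$ on $\mathbb W$, write $\bar u=\int u$ and $D(u)=\|u-\bar u\|_1$.

A *risk measure* is a functional $\rho$ on such functions that is monotone, concave, and determined by the law of $u(\mathbf W)$, with $\rho(0)=0$ and $\rho(u+m)=\rho(u)+m$ for constants $m$. Larger values are better, and $\inf u\le\rho(u)\le\sup u$. It is *coherent* if it is also positively homogeneous. CVaR at level $\alpha\in(0,1)$, the average of the worst $\alpha$-fraction of values, is coherent.

Let $S$ be a fair random sign. The *premium* of $\rho$ is $\pi(s)\triangleq-\rho(sS)$, the amount one would pay to avoid a fair bet of size $s$.

**Lemma 1** (proved in Appendix A). The premium is nondecreasing on $[0,\infty)$, and $\pi(vs)\ge v\pi(s)$ for $v\ge1$. It vanishes identically only if $\rho$ is the mean. Moreover,
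$$\rho(u)\le\bar u-\pi(D(u)/2).\tag{1}$$

For $p\in[1,2]$, two conditions describe the order of risk aversion:

- **(A$_p$)** There is $c>0$ with $\pi(s)\ge cs^p$ for $0\le s\le1$.
- **(S$_p$)** There is $L$ such that every $u$ has a function $q_u$ with $\|q_u\|_2\le L$ and, for all $h$,
$$|\rho(u+h)-\rho(u)-\langle q_u,h\rangle|\le L\min\{\|h\|_2,\|h\|_2^p\}.$$

Every coherent risk measure except the mean satisfies (A$_1$). CVaR also satisfies (S$_1$). For fixed $\lambda>0$, the *smoothed CVaR*
$$\rho(u)=\sup_m\Big\{m-\frac\lambda\alpha\int\log\big(1-\alpha+\alpha e^{(m-u)/\lambda}\big)\Big\}$$
satisfies (A$_2$) and (S$_2$). The entropic risk measure satisfies (A$_2$). Appendix A verifies these examples.

### 2.2 BO of Risk Measures and Gaussian Processes

The decision set $\mathbb X$ has $K\ge2$ elements, and $f_{\mathbf x}\triangleq f(\mathbf x,\cdot)$. Let $k_\nu$ be a Matérn kernel of smoothness $\nu>0$ on $\mathbb W$. The kernel $\kappa^0\triangleq\mathbb 1\{\mathbf x=\mathbf x'\}k_\nu(\mathbf w,\mathbf w')$ gives the decisions independent priors. We allow any kernel with
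$$c\kappa^0\preceq\kappa\preceq C\kappa^0.\tag{2}$$
This includes the joint Matérn kernel used in [15], restricted to any finite $\mathbb X$ (Appendix B). The RKHS $H$ consists of the functions whose slices $f_{\mathbf x}$ lie in the Sobolev space $H^{\nu+n/2}(\mathbb W)$. It contains the indicator $\mathbf 1_{\mathbf x}$ of each decision.

Iteration $t$ selects $(\mathbf x_t,\mathbf w_t)$ and observes $f(\mathbf x_t,\mathbf w_t)+\epsilon_t$. The model has prior mean zero and noise variance $\sigma_0^2>0$. Let $\mu_t,\kappa_t,\sigma_t$ be the posterior mean, covariance, and standard deviation *before* iteration $t$. Then $\kappa_t$ is the reproducing kernel of the norm
$$\|h\|_t^2\triangleq\|h\|_H^2+\sigma_0^{-2}\sum_{i<t}h(\mathbf x_i,\mathbf w_i)^2.$$
Let $N_t(\mathbf x)$ be one plus the number of earlier queries at $\mathbf x$, and let $\gamma_t$ be the maximum information gain from $t$ queries [19]. Define
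$$R_T(f)\triangleq\sum_{t\le T}\Big(\max_{\mathbf x}\rho(f_{\mathbf x})-\rho(f_{\mathbf x_t})\Big),\qquad\mathcal R_T\triangleq\sup_{\|f\|_H\le B}\mathbb E R_T(f).$$

Throughout, $a\triangleq\nu/(2\nu+n)$ and $\ell_t\triangleq\log(t+2)$. Positive constants $c,C$ may depend on the model, the noise, $\rho$, and $B$. They never depend on $t$, $T$, or $f$.

## 3 TS Algorithms for Optimizing a Risk Measure

### 3.1 Selection Strategy of $\mathbf x_t$

Draw $Z\sim\mathcal{GP}(0,\kappa_t)$. TS with *inflation* $v_t\ge1$ selects
$$\mathbf x_t\in\arg\max_{\mathbf x}\rho(g_{\mathbf x}),\qquad g=\mu_t+v_tZ.\tag{3}$$
The inflation may depend on the horizon and on past data. CV-TS uses $v_t=1$. The usual worst-case analysis uses $v_t$ of order $\sqrt{\gamma_t}$ [9].

For $\rho$ Lipschitz in $L^2$, let $q_{t,\mathbf x}$ be a supergradient of $\rho$ at $\mu_{t,\mathbf x}$. *Linearized TS* selects
$$\mathbf x_t\in\arg\max_{\mathbf x}\ \rho(\mu_{t,\mathbf x})+v_t\langle q_{t,\mathbf x},Z_{\mathbf x}\rangle.\tag{4}$$
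For CVaR, this finds the worst $\alpha$-fraction of the environment under the posterior mean and averages the sample over that set. It is related to randomized UCB [22].

### 3.2 Selection Strategy of $\mathbf w_t$

Call the rule *greedy* if
$$\sigma_t(\mathbf x_t,\mathbf w_t)\ge\tfrac14\max_{\mathbf w}\sigma_t(\mathbf x_t,\mathbf w).$$
Maximizing the variance, as in [14], is greedy. CV-TS instead selects a *lacing value* [15, 16], using an exploration parameter $\beta_t$. We need only the following property of that choice, where $\mathrm{VaR}_{\alpha'}$ is the $\alpha'$-quantile over $\mathbf W$ at the decision $\mathbf x_t$:
$$2\sqrt{\beta_t}\,\sigma_t(\mathbf x_t,\mathbf w_t)\ge\sup_{0<\alpha'\le\alpha}\big[\mathrm{VaR}_{\alpha'}(\mu_t+\sqrt{\beta_t}\sigma_t)-\mathrm{VaR}_{\alpha'}(\mu_t-\sqrt{\beta_t}\sigma_t)\big].\tag{5}$$

## 4 Theoretical Analysis

We analyze (3) in two settings.

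**Setting I.** The kernel satisfies (2) and the rule is greedy. The noise is independent and $R$-sub-Gaussian with $R\ge0$. The inflation satisfies $v_t\ge\max\{1,cR\sqrt{\gamma_t}\}$ for some fixed $c>0$.

**Setting II.** The kernel is $\kappa^0$ and the noise is i.i.d. $\mathcal N(0,\sigma_0^2)$. The value $\mathbf w_t$ is the lexicographically first maximizer of $\sigma_t(\mathbf x_t,\cdot)$. The inflation $v_t\ge1$ is arbitrary.

Our starting point is that the posterior has two different scales.

**Lemma 2** (proved in Appendix B). Under (2) and a greedy rule, with $N=N_t(\mathbf x)$:

1. $\max_{\mathbf w}\sigma_t(\mathbf x,\mathbf w)\le CN^{-a}$;
2. $\|h_{\mathbf x}\|_2\le CN^{-1/2}\|h\|_t$ for all $h\in H$;
3. $\int\sigma_t(\mathbf x,\mathbf w)\,d\mathbf w\ge s(N)\triangleq cN^{-a}$, where $c\le1$.

Also, $\gamma_t=\Theta(t^{1-2a})$.

Thus a sample fluctuates by about $N^{-a}$ across the environment, while its average fluctuates by only $N^{-1/2}$. The lower bounds arise when the premium $\pi(N^{-a})$ dominates $N^{-1/2}$.

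### 4.1 Lower Bounds for TS

Write $\operatorname{osc}f=\max f-\min f$.

**Lemma 3** (Lock-in, proved in Appendix D). In either setting there is a constant $C_1$ with the following property. Let $\|f\|_H\le B$, $\mathbf x^\circ\in\mathbb X$, and $T\le\infty$. Let $(M_t)$ be nondecreasing positive integers with $\log M_t=o(\log t)$. Suppose that, for every history and all $t_1\le t\le T$,
$$s(M_t)\ge C_1\sqrt{\ell_t/M_t},\qquad\pi\big(v_ts(M_t)/8\big)>\operatorname{osc}f+C_1v_t\sqrt{\ell_t/M_t}.\tag{6}$$
Then, with probability at least $c_0>0$, the following holds for all $t\le T$. Among the first $t$ queries, $\mathbf x^\circ$ receives at least half, and every other decision receives fewer than $M_t$. Beyond the usual dependencies, $c_0$ depends only on $t_1$ and $(M_t)$.

Large inflation makes (6) hold for all large $t$, whatever $f$ is.

**Theorem 1.** In either setting, let $\rho$ be any risk measure other than the mean. Suppose $v_t\ge\underline v_t$ for a deterministic sequence with $\underline v_t/(\log t)^{\nu/n}\to\infty$. This is automatic in Setting I when $R>0$.

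There is $c_0>0$, depending also on $(\underline v_t)$, such that for every $\|f\|_H\le B$ and every $T$,
$$\mathbb E R_T(f)\ge\frac{c_0T}{2}\Big(\max_{\mathbf x}\rho(f_{\mathbf x})-\min_{\mathbf x}\rho(f_{\mathbf x})\Big).$$
Indeed, for any prescribed decision, with probability at least $c_0$, all other decisions together receive at most $C\ell_t^{1+2\nu/n}$ of the first $t$ queries, for all $t$.

Smaller inflation does not avoid lock-in when the gap is small.

**Theorem 2.** In either setting, suppose that (A$_p$) holds and $n>2\nu(p-1)$. Put
$$\tau\triangleq\frac{p\nu}{n-2\nu(p-1)}.$$
Let $f^\Delta$ equal $0$ at one decision and $\Delta$ at all others, for every $\mathbf w$. There is $c>0$ such that, for every inflation schedule allowed by the setting, every $T$, and every $0<\Delta\le c\ell_T^{-\tau}$,
$$\mathbb E R_T(f^\Delta)\ge c\Delta T.$$
Consequently $\mathcal R_T=\Omega(T/(\log T)^\tau)$.

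For CVaR in Setting I, the greedy rule may be replaced by any rule satisfying (5), provided $\sqrt{\beta_t}\ge1+2(R/\sigma_0)\sqrt{2\gamma_t+3}$.

Both theorems are proved in Appendix D.

**Remark 1.** The function $f^\Delta$ carries no risk at all. Yet TS for CVaR accumulates regret at a linear rate on it for $\exp(c\Delta^{-n/\nu})$ iterations. This is consistent with [15], whose bound averages over the prior. The constant $c_0$ in our proof is small because it pays for an initial run of queries at $\mathbf x^\circ$. If that run is supplied as initial data, the lock-in probability is at least $1/2$.

**Remark 2** (proved in Appendix F). Theorem 2 also holds when $\mathbb W$ is a uniform grid with at least $C\ell_T^{C}$ points. Taking $R=0$ and $v_t=1$, it therefore applies to CV-TS exactly as defined in [15], run on noise-free evaluations.

**Remark 3** (proved in Appendix F). A small information gain does not prevent the failure. In Setting II, replace $k_\nu$ by one plus a squared exponential kernel. Let each decision visit a fixed sequence of environmental values, namely the maximum-variance sequence of a Matérn kernel. If $n\ge2$ and $\rho$ is coherent and not the mean, then $\mathcal R_T\ge T^{1-o(1)}$ for every inflation schedule.

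### 4.2 Matching Upper Bounds for TS

A sample becomes optimistic if it is shifted upward by its premium. Bounding the probability of this shift gives the converse (Appendix E).

**Theorem 3.** In Setting II, suppose that (S$_p$) holds and $v_t=v\ge1$ is constant. For $T\ge2$:

1. If $n>2\nu(p-1)$, then $\mathcal R_T\le C_vT/(\log T)^\tau$.
2. If $n\le2\nu(p-1)$, then $\mathcal R_T\le C_vT^{1/2+C/v^2}\sqrt{\log T}$.

Here $C_v$ depends on $v$, and $C$ does not.

Functions that are constant in $\mathbf w$ form an ordinary Gaussian bandit, so every algorithm has $\mathcal R_T=\Omega(\sqrt T)$. Hence, in Setting II under (A$_p$) and (S$_p$), the best regret exponent of TS is $1/2$ if $n\le2\nu(p-1)$ and $1$ otherwise.

### 4.3 Linearized TS

The random term in (4) is a centered Gaussian variable, so no premium is charged on it.

**Theorem 4** (proved in Appendix E). Assume (2), a greedy rule, independent $R$-sub-Gaussian noise, and a risk measure that is Lipschitz in $L^2$. With $v_t=B+(R/\sigma_0)\sqrt{2\gamma_T+2\log T}$, linearized TS satisfies
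$$\mathcal R_T=O\big(\sqrt{T\gamma_T\log T}\big)=O\big(T^{(\nu+n)/(2\nu+n)}\sqrt{\log T}\big).$$

For the mean, (3) and (4) coincide. So with this inflation, $R>0$, and $B\ge1$, the mean is the only risk measure for which TS has sublinear worst-case regret.

## 5 Conclusion

In the models studied here, TS mistakes its own uncertainty for environmental risk, and a wider sampling distribution does not correct this. The premium of a small fair bet governs the resulting regret, and linearization removes the problem. Our results concern a fixed finite decision set, and the matching upper bounds assume independent priors. Continuous decision sets remain open, as does uninflated TS with lacing values under noisy evaluations.

## A Proof of Lemma 1 and the Examples

We use a standard property of risk measures [10, 13]: if $\int\phi(u)\ge\int\phi(u')$ for every convex $\phi$, then $\rho(u)\le\rho(u')$. We then say that $u$ dominates $u'$.

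The function $\pi$ is convex and even, with $\pi(0)=0$. This gives its monotonicity and $\pi(vs)\ge v\pi(s)$.

For (1), assume $\bar u=0$ and put $m=D(u)/2=\int u_+$. For $y\ge0$,
$$\int(u-y)_+\ge(m-y)_+\ge\mathbb E(mS-y)_+.$$
The same holds for $-u$. The means agree, so $u$ dominates $mS$, which proves (1). Also $\|u\|_\infty S$ dominates $u$, so $-\pi(\|u\|_\infty)\le\rho(u)\le0$. Hence $\pi\equiv0$ forces $\rho$ to be the mean.

For coherent $\rho$ we have $\pi(s)=\pi(1)s$, which gives (A$_1$) unless $\rho$ is the mean. CVaR is the minimum of $\langle q,u\rangle$ over densities $q\le1/\alpha$. It is therefore $\alpha^{-1/2}$-Lipschitz in $L^2$, and (S$_1$) holds with $q_u=0$.

The other examples have the form [5]
$$\rho(u)=\bar u-\min_m\int\psi(u-m),$$
with $\psi$ smooth and convex, $\psi(0)=\psi'(0)=0$, $\psi''(0)>0$, and $\psi'\le1$. Smoothed CVaR has $\psi(y)=y+\frac\lambda\alpha\log(1-\alpha+\alpha e^{-y/\lambda})$. The entropic measure has $\psi(y)=y+\lambda(e^{-y/\lambda}-1)$. In both cases $\pi(s)\ge\frac12\min\{\psi(s),\psi(-s)\}$, which gives (A$_2$).

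For smoothed CVaR, take the minimizing $m$ and set $q_u=1-\psi'(u-m)$. Then $\int q_u=1$, so convexity of $\psi$ gives $\rho(u+h)\le\rho(u)+\langle q_u,h\rangle$. Since $\psi'$ and $\psi''$ are bounded, using the same $m$ for $u+h$ gives the reverse inequality up to $C\int\min\{|h|,h^2\}$. This proves (S$_2$).

## B Proof of Lemma 2

Put $r=\nu+n/2$. By (2), $\|h\|_t^2$ is within constant factors of $\sum_{\mathbf x}|h_{\mathbf x}|_{t,\mathbf x}^2$, where
$$|u|_{t,\mathbf x}^2\triangleq\|u\|_{k_\nu}^2+\sigma_0^{-2}\sum_{i<t:\,\mathbf x_i=\mathbf x}u(\mathbf w_i)^2.$$
Also $\sigma_t(\mathbf x,\mathbf w)=\sup\{h(\mathbf x,\mathbf w):\|h\|_t\le1\}$. So it suffices to treat one decision with kernel $k_\nu$ and $k=N-1$ queries, with the factor $1/4$ in the greedy rule replaced by a positive constant. Write $|\cdot|_*$ for its norm and $\sigma$ for its posterior standard deviation. The case $k=0$ is immediate.

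**Part 1.** For $G\sim\mathcal{GP}(0,k_\nu)$ and $0<\varepsilon\le1$, [21, Lemma 3] gives $P(\|G\|_\infty\le\varepsilon)\ge\exp(-C\varepsilon^{-n/\nu})$. The information gain $I=\frac12\log\det(\mathbf I+\sigma_0^{-2}\mathbf K)$ of any $k$ points satisfies
$$e^{-I}=\mathbb E\exp\Big(-\frac{\sum_iG(\mathbf w_i)^2}{2\sigma_0^2}\Big)\ge\exp\Big(-\frac{k\varepsilon^2}{2\sigma_0^2}-C\varepsilon^{-n/\nu}\Big).$$
Taking $\varepsilon=k^{-a}$ gives $I\le Ck^{1-2a}$. The variances at the successive queries sum to at most $CI$ [19, Lemmas 5.3 and 5.4]. By greediness and monotonicity, each is at least $c\max\sigma^2$. Hence $\max\sigma^2\le Ck^{-2a}$.

**Part 2.** Let $|u|_*\le1$. Extend $u$ to $\mathbb R^n$ by Stein's operator [20], which is bounded on $L^2$ and, by interpolation, on $H^r$. Fix a smooth compactly supported $\chi$ with $\chi(0)=1$. For $0<b\le1$, put $\chi_{\mathbf w}=\chi((\cdot-\mathbf w)/b)$. Part 1 gives
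$$u(\mathbf w)^2\le CN^{-2a}|\chi_{\mathbf w}u|_*^2\qquad(\mathbf w\in\mathbb W).$$
Integrate over $\mathbf w$. The data term of $|\chi_{\mathbf w}u|_*^2$ integrates to at most $Cb^n$. For the Sobolev term, Plancherel's identity in $\mathbf w$ gives
$$\int_{\mathbb R^n}\|\chi_{\mathbf w}u\|_{H^r}^2\,d\mathbf w=C\iint(1+|\xi|^2)^r|\hat\chi_{\mathbf 0}(\xi-\zeta)|^2|\hat u(\zeta)|^2\,d\xi\,d\zeta\le C\big(b^n\|u\|_{H^r}^2+b^{-2\nu}\|u\|_2^2\big).$$
The inequality uses $(1+|\xi|^2)^r\le C((1+|\zeta|^2)^r+|\xi-\zeta|^{2r})$. Therefore, on $\mathbb W$,
$$\|u\|_2^2\le C'N^{-2a}\big(b^n+b^{-2\nu}\|u\|_2^2\big).$$
Choose $b^{2\nu}=2C'N^{-2a}$ and move the last term to the left. Since $2a+an/\nu=1$, we obtain $\|u\|_2^2\le C/N$. If this $b$ exceeds $1$, then $N$ is bounded and Part 1 suffices.

**Part 3.** For any design, $\sigma(\mathbf w)\ge1/|\chi_{\mathbf w}|_*$. With $b=N^{-1/(2\nu+n)}$,
$$\int_{\mathbb W}|\chi_{\mathbf w}|_*^2\,d\mathbf w\le C(b^{-2\nu}+Nb^n)\le CN^{2a}.$$
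Jensen's inequality gives $\int\sigma\ge cN^{-a}$.

**Information gain.** Applying the bound on $I$ to each decision under $C\kappa^0$ gives $\gamma_t\le Ct^{1-2a}$. Querying one decision at maximal variance gains at least $c\sum_{N\le t}N^{-2a}$ by Part 3.

**The joint Matérn kernel.** After rescaling the coordinates, its Fourier transform in $\mathbf w$ is a constant times $y^{-2\nu-n}A_y$, where $y=(1+|\xi|^2)^{1/2}$. Here $A_y$ is the Matérn correlation matrix of smoothness $r$ at the points $y\mathbf x$, $\mathbf x\in\mathbb X$. These matrices are positive definite, continuous in $y\ge1$, and tend to the identity. Their eigenvalues thus lie in some $[c,C]$, which proves (2).

## C Concentration of the Sample and the Posterior Mean

We use two standard facts about a centered Gaussian process $Y$ with Cameron–Martin norm $\|\cdot\|_Y$ [11].

- If $|F(Y+h)-F(Y)|\le L\|h\|_Y$ for all $h$, then $P(|F-\mathbb EF|>L\sqrt{2z})\le2e^{-z}$.
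- For a symmetric measurable set $A$,
$$P(Y-h\in A)\ge e^{-\|h\|_Y^2/2}P(Y\in A).\tag{7}$$

**Lemma 4.** Fix a design satisfying the three bounds of Lemma 2, and let $N=N_t(\mathbf x)$. Let $Y$ be centered Gaussian with covariance $\preceq\kappa_t$. For fixed $q,u$ and $z\ge1$, each of the following holds with probability at least $1-2e^{-z}$:

- (a) $|\langle q,Y_{\mathbf x}\rangle|\le C\|q\|_2\sqrt{z/N}$;
- (b) $\|Y_{\mathbf x}\|_2\le C(N^{-a}+\sqrt{z/N})$;
- (c) $\|Y_{\mathbf x}\|_\infty\le CN^{-a}\sqrt{z+\log N}$;
- (d) $D(u+Y_{\mathbf x})\ge s(N)/2-C\sqrt{z/N}$, if the covariance equals $\kappa_t$.

*Proof.* By Lemma 2, the functionals in (b) and (d) have Lipschitz constant $CN^{-1/2}$ in the Cameron–Martin norm. The constant is $C\|q\|_2N^{-1/2}$ in (a) and $CN^{-a}$ in (c). It remains to bound the means.

We have $\mathbb E\langle q,Y_{\mathbf x}\rangle=0$ and $\mathbb E\|Y_{\mathbf x}\|_2\le CN^{-a}$. The increments of $Y_{\mathbf x}$ have standard deviation at most $C\min\{N^{-a},|\mathbf w-\mathbf w'|^\theta\}$, where $\theta=\min\{\nu,1\}/2$. Dudley's entropy bound [11] then gives $\mathbb E\|Y_{\mathbf x}\|_\infty\le CN^{-a}\sqrt{1+\log N}$. Finally, $D$ is a seminorm and $Y$ is symmetric, so
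$$\mathbb ED(u+Y_{\mathbf x})\ge\mathbb ED(Y_{\mathbf x})\ge\mathbb E\|Y_{\mathbf x}\|_1-\mathbb E|\bar Y_{\mathbf x}|\ge s(N)/2-CN^{-1/2}.\qquad\square$$

Let $e_t=\mu_t-f$. The normal equations for $\mu_t$ read
$$\langle e_t,h\rangle_t=-\langle f,h\rangle_H+\sigma_0^{-2}\sum_{i<t}\epsilon_ih(\mathbf x_i,\mathbf w_i).\tag{8}$$
For $R$-sub-Gaussian noise and any adaptive design, the self-normalized inequality [1, Chapter 3] gives, with probability at least $1-\delta$,
$$\|e_t\|_t\le\|f\|_H+(R/\sigma_0)\sqrt{2\gamma_t+2\log(1/\delta)}\quad\text{for all }t.\tag{9}$$

**Lemma 5.** Let $\mathcal M_t$ be the event that all queries before $t$ were greedy and, for every $\mathbf x$, with $N=N_t(\mathbf x)$,
$$|\bar e_{t,\mathbf x}|\le Cv_t\sqrt{\ell_t/N},\qquad\|e_{t,\mathbf x}\|_\infty\le Cv_tN^{-a}\sqrt{\ell_t}.$$
In either setting, however the decisions are chosen, $P(\bigcap_t\mathcal M_t)\ge3/4$. The same holds for the lacing variant in Theorem 2 if $\|f\|_H\le1/2$ and each $f_{\mathbf x}$ is constant.

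*Proof.* In Setting I, (9) with $\delta=1/4$ gives $\|e_t\|_t\le Cv_t$. Apply Parts 1 and 2 of Lemma 2.

For the lacing variant, the same event gives $|e_t|\le\frac12\sqrt{\beta_t}\sigma_t$ everywhere. Thus
$$\mu_t+\sqrt{\beta_t}\sigma_t\ge f,\qquad\mu_t-\sqrt{\beta_t}\sigma_t\le f-\tfrac12\sqrt{\beta_t}\sigma_t.$$
Since $f_{\mathbf x_t}$ is constant, letting $\alpha'\downarrow0$ shows that the right side of (5) is at least $\frac12\sqrt{\beta_t}\max_{\mathbf w}\sigma_t(\mathbf x_t,\mathbf w)$. So every query is greedy, and the previous case applies.

In Setting II, each decision visits a deterministic sequence of environmental values. Index the noise by the decision and its query count. By (8), the error at count $N$ is then a sum of two terms. One is deterministic, with posterior norm at most $B$. The other is a centered Gaussian process whose covariance is at most the posterior covariance. Apply Lemma 2 to the first term. Apply Lemma 4(a) and (c) to the second with $z=C+2\log N$. A union bound over $\mathbf x$ and $N$ finishes the proof, since $N\le t$ and $v_t\ge1$. $\square$

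## D Proofs of Lemma 3 and Theorems 1 and 2

**Proof of Lemma 3.** Choose $t_0\ge t_1$ such that $KM_t\le t/2$ and $t^{-a}\le M_t^{-1/2}$ for all $t>t_0$, and such that $6K\sum_{t>t_0}t^{-3}\le1/4$. Let $Q$ be the law of the process that selects $\mathbf x^\circ$ in the first $t_0$ iterations and follows (3) afterward.

*Step 1: lock-in under $Q$.* With $Q$-probability at least $1/2$, all events $\mathcal M_t$ hold and every sample drawn after $t_0$ satisfies Lemma 4(a), (c), and (d) at every decision. Here we take $z=3\ell_t$, $q=1$, and $u=\mu_{t,\mathbf x}/v_t$.

On this event we show by induction that $N_{t+1}(\mathbf x)\le M_t$ for $\mathbf x\ne\mathbf x^\circ$ and $t\le T$. This is clear for $t\le t_0$. Let $t>t_0$. The induction hypothesis gives $N_t(\mathbf x^\circ)\ge t-KM_t\ge t/2$, so
$$\rho(g_{\mathbf x^\circ})\ge\min g_{\mathbf x^\circ}\ge\min f-Cv_tt^{-a}\sqrt{\ell_t}\ge\min f-Cv_t\sqrt{\ell_t/M_t}.$$
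If $N_t(\mathbf x)<M_t$, there is nothing to prove. Otherwise $N_t(\mathbf x)=M_t$. For $C_1$ large, the first condition in (6) and Lemma 4(d) give $D(g_{\mathbf x})\ge v_ts(M_t)/4$. By (1),
$$\rho(g_{\mathbf x})\le\max f+Cv_t\sqrt{\ell_t/M_t}-\pi\big(v_ts(M_t)/8\big).$$
The second condition in (6) now gives $\rho(g_{\mathbf x})<\rho(g_{\mathbf x^\circ})$. So $\mathbf x$ is not selected, and the induction is complete. It also follows that $\mathbf x^\circ$ receives at least half of the queries.

*Step 2: the initial run.* On $\mathcal M_t$ we have $\|\mu_t\|_\infty\le C'v_t\sqrt{\ell_t}$. By Lemma 4(c), we may enlarge $C'$ so that $P(\|Z\|_\infty\le C'\mid\text{past})\ge1/2$. Let $h=5C'\sqrt{\ell_t}\,\mathbf 1_{\mathbf x^\circ}$, so that $\|h\|_t^2\le Ct\ell_t$.

If $\|Z-h\|_\infty\le C'$, then $\min g_{\mathbf x^\circ}>\max g_{\mathbf x}$ for every other $\mathbf x$, and TS selects $\mathbf x^\circ$. By (7), on $\mathcal M_t$,
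$$P(\mathbf x_t=\mathbf x^\circ\mid\text{past})\ge\tfrac12e^{-Ct\ell_t}.$$
On histories that begin with $t_0$ selections of $\mathbf x^\circ$, the true law has density $\prod_{t\le t_0}P(\mathbf x_t=\mathbf x^\circ\mid\text{past})$ with respect to $Q$. We may therefore take $c_0=\frac12\prod_{t\le t_0}\frac12e^{-Ct\ell_t}$. $\square$

**Proof of Theorem 1.** By Lemma 1, there are $c_2,y_0>0$ with $\pi(y/8)\ge c_2y$ for $y\ge y_0$. Let $M_t=\lceil(\Lambda\ell_t)^{1/(1-2a)}\rceil$. Then $\sqrt{\ell_t/M_t}\le\Lambda^{-1/2}M_t^{-a}$. For a large constant $\Lambda$,
$$C_1\sqrt{\ell_t/M_t}\le\min\{1,c_2/2\}\,s(M_t).$$
So (6) holds once $v_ts(M_t)$ exceeds both $y_0$ and $2\operatorname{osc}f/c_2$. Now $s(M_t)=\Theta(\ell_t^{-\nu/n})$, so $\underline v_ts(M_t)\to\infty$, while $\operatorname{osc}f\le CB$. Apply Lemma 3 with $T=\infty$, noting that $1/(1-2a)=1+2\nu/n$. For the regret bound, take $\mathbf x^\circ$ to be the worst decision. $\square$

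**Proof of Theorem 2.** The condition $n>2\nu(p-1)$ is equivalent to $2pa<1$, and $\tau=pa/(1-2pa)$. Let $M_t=\lceil(\Lambda\ell_t)^{1/(1-2pa)}\rceil$. Then
$$\sqrt{\ell_t/M_t}\le\Lambda^{-1/2}M_t^{-pa}\le\Lambda^{-1/2}M_t^{-a}.$$
By Lemma 1 and (A$_p$),
$$\pi\big(v_ts(M_t)/8\big)\ge v_t\pi\big(s(M_t)/8\big)\ge c_2v_tM_t^{-pa}.$$
For a large constant $\Lambda$, (6) therefore holds for all $t\le T$ whenever $\Delta<\frac12c_2M_T^{-pa}$. This follows from $\Delta\le c\ell_T^{-\tau}$. A small $c$ also ensures $\|f^\Delta\|_H\le\min\{B,1/2\}$.

Apply Lemma 3 with $t_1=1$ and $\mathbf x^\circ$ the decision of value $0$. The constant $c_0$ does not depend on the schedule. The proof of Lemma 3 uses the rule for $\mathbf w_t$ only through Lemma 5, so the lacing variant is covered. $\square$

## E Proofs of Theorems 3 and 4

The next lemma is the saturated-arm argument of Agrawal and Goyal [3]. Let $\mathbf x_*$ be an optimal decision.

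**Lemma 6.** Let $\mathbf x_t$ maximize a random index $I_t$. Let $\eta\ge0$, $\omega\ge2/T$, and $d(\cdot)\ge0$. Suppose that on an event $\mathcal E_t$ determined by the past, the following hold conditionally on the past:

- (i) $I_t(\mathbf x_*)\ge\rho(f_{\mathbf x_*})-\eta$ with probability at least $\omega$;
- (ii) $|I_t(\mathbf x)-\rho(f_{\mathbf x})|\le d(N_t(\mathbf x))$ for all $\mathbf x$, with probability at least $1-1/T$.

Then
$$\mathbb ER_T(f)\le T\eta+\frac{5K}\omega\sum_{N\le T}d(N)+C\Big(1+\sum_{t\le T}P(\mathcal E_t^c)\Big).$$

*Proof.* Let $\Delta_{\mathbf x}\le C$ be the gap of $\mathbf x$, and put $d_{\mathbf x}=d(N_t(\mathbf x))$. The set $U=\{\mathbf x:\Delta_{\mathbf x}\le\eta+d_{\mathbf x}\}$ contains $\mathbf x_*$. Let $\mathbf x'$ minimize $d_{\mathbf x}$ over $U$.

When both inequalities (i) and (ii) hold, $\mathbf x_t\in U$. Hence $\mathbb E[d_{\mathbf x_t}\mid\text{past}]\ge\omega d_{\mathbf x'}/2$. When (ii) holds,
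$$\Delta_{\mathbf x_t}\le\Delta_{\mathbf x'}+d_{\mathbf x'}+d_{\mathbf x_t}\le\eta+2d_{\mathbf x'}+d_{\mathbf x_t}.$$
On $\mathcal E_t$, the conditional regret is thus at most $\eta+(5/\omega)\mathbb E[d_{\mathbf x_t}\mid\text{past}]+C/T$. Sum over $t$, using $\sum_td_{\mathbf x_t}\le K\sum_{N\le T}d(N)$. $\square$

**Proof of Theorem 3.** Fix $\mathbf x$, put $N=N_t(\mathbf x)$, and let $q=q_{f_{\mathbf x}}$ from (S$_p$). Say that $h$ has *level* $z$ if
$$\|h\|_2\le C_2\big(N^{-a}+\sqrt{z/N}\big),\qquad|\langle q,h\rangle|\le C_2\sqrt{z/N}.$$
For $C_2$ large and $z\ge1$, Lemma 4 shows that $Z_{\mathbf x}$ fails to have level $z$ with probability at most $4e^{-z}$. By the decomposition in the proof of Lemma 5, the same holds for the error at each fixed count $N$.

For $y=y_1+y_2$ with $y_1,y_2\ge0$, we have $\min\{y,y^p\}\le4(y_1^p+y_2)$. So if $e_{t,\mathbf x}$ has level $z$ and $Z_{\mathbf x}$ has level $z'$, then (S$_p$) gives
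$$|\rho(g_{\mathbf x})-\rho(f_{\mathbf x})|\le d(N;z,z')\triangleq C\Big(v^pN^{-pa}+\frac{\sqrt z+v\sqrt{z'}}{\sqrt N}\Big).\tag{10}$$

The set on which $Z_{\mathbf x}$ has level $3$ is symmetric and has probability at least $1/2$. Shifting it by $v^{-1}d(N;z,3)\mathbf 1_{\mathbf x}$ raises $\rho(g_{\mathbf x})$ by $d(N;z,3)$. Since $\|\mathbf 1_{\mathbf x}\|_t^2\le CN$, (7) shows that whenever $e_{t,\mathbf x}$ has level $z$,
$$P\big(\rho(g_{\mathbf x})\ge\rho(f_{\mathbf x})\mid\text{past}\big)\ge\tfrac12\exp\big(-C(v^{2p-2}N^{1-2pa}+z/v^2+1)\big).\tag{11}$$

Put $z_T=\log(4KT^2)$ and $d(N)=d(N;z_T,z_T)$. Let $\mathcal E_t$ be the event that every $e_{t,\mathbf x}$ has level $z_T$. A union bound over decisions and counts gives $P(\mathcal E_t^c)\le1/T$. On $\mathcal E_t$, (10) gives condition (ii) of Lemma 6.

*Case $2pa\ge1$.* Here $d(N)\le C_v\sqrt{\log T/N}$. By (11), condition (i) holds with $\eta=0$ and $\omega=c_vT^{-C/v^2}$. Lemma 6 gives Part 2. If $\omega<2/T$, the claimed bound is trivial.

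*Case $2pa<1$.* For a constant $\zeta>0$ and large $T$, put $M=(\zeta\log T)^{1/(1-2pa)}$. Add to $\mathcal E_t$ the requirement that $e_{t,\mathbf x_*}$ has level $\zeta\log T$ if $N_t(\mathbf x_*)\le M$. This increases $P(\mathcal E_t^c)$ by at most $4MT^{-\zeta}$.

Condition (i) now holds with $\omega=c_vT^{-C_v\zeta}$ and $\eta=d(M)=O((\log T)^{-\tau})$. To see this, use (11) if $N_t(\mathbf x_*)\le M$, and (ii) otherwise. Choose $\zeta$ with $C_v\zeta=pa/2$. Since $\sum_{N\le T}d(N)=O(T^{1-pa})$, Lemma 6 gives
$$\mathcal R_T=O\big(T(\log T)^{-\tau}+T^{1-pa/2}+MT^{1-\zeta}\big),$$
which proves Part 1. $\square$

**Proof of Theorem 4.** Write $v$ for the inflation, and let $\mathcal E_t=\{\|e_t\|_t\le v\}$. By (9), $P(\mathcal E_t^c)\le1/T$.

The variable $\langle q_{t,\mathbf x},Z_{\mathbf x}\rangle$ is centered Gaussian with standard deviation $\varsigma=\sup\{\langle q_{t,\mathbf x},h_{\mathbf x}\rangle:\|h\|_t\le1\}$. On $\mathcal E_t$, concavity gives
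$$\rho(f_{\mathbf x})\le\rho(\mu_{t,\mathbf x})-\langle q_{t,\mathbf x},e_{t,\mathbf x}\rangle\le\rho(\mu_{t,\mathbf x})+v\varsigma.$$
So condition (i) holds with $\eta=0$ and $\omega=P(\mathcal N(0,1)\ge1)$.

By Part 2 of Lemma 2 and the Lipschitz property, $\varsigma\le C/\sqrt N$ and $|\rho(\mu_{t,\mathbf x})-\rho(f_{\mathbf x})|\le Cv/\sqrt N$. So condition (ii) holds with $d(N)=Cv\sqrt{\log T/N}$. Lemma 6 gives $\mathcal R_T=O(v\sqrt{T\log T})$, and $\gamma_T=\Theta(T^{1-2a})$ finishes the proof. $\square$

## F Proofs of Remarks 2 and 3

**Finite grids.** Identify functions on a uniform grid of mesh $b$ with step functions. The proof of Part 1 of Lemma 2 bounds the maximum over the grid for every $N$.

The unit ball of $H$ is uniformly $\theta$-Hölder in $\mathbf w$, and hence so is $\sigma_t$. Passing between the grid and the cube therefore changes each of the three quantities in Lemma 2 by at most $Cb^\theta$, taking $\|h\|_t\le1$ in Part 2. If $b^\theta\le cM_T^{-1/2}$, then for $N\le M_T$, Part 1 holds on the cube. Parts 2 and 3 follow on the cube, and then on the grid.

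Lemma 3 uses Parts 2 and 3, and the bounds derived from them, only at counts $N\le M_T$. Since $M_T\le C\ell_T^C$, Remark 2 follows.

**Squared exponential kernel.** The new RKHS embeds continuously in the Matérn RKHS and contains the constants. With the stated sequence, Parts 1 and 2 of Lemma 2 therefore still hold. We only need a new function $s(N)$.

Let $l$ be the length-scale, and let $T_k$ be the Chebyshev polynomial of odd degree $k$. Put
$$\phi(\mathbf z)=\prod_{j=1}^ne^{-z_j^2/(2l^2)}\,\frac{T_k(z_j)}{kz_j}.$$
Then $|\phi(\mathbf 0)|=1$. On $[-1,1]$ we have $|T_k(z)/(kz)|\le\min\{1,1/(k|z|)\}$, so $\int_{[-1,1]^n}\phi^2\le(4/k)^n$.

The functions $z^ie^{-z^2/(2l^2)}/(l^i\sqrt{i!})$ are orthonormal in the one-dimensional squared exponential RKHS. The absolute values of the coefficients of $T_k$ sum to at most $3^k$. So every translate of $\phi$ has squared RKHS norm at most $(Ck)^{nk}$.

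For large $N$, take the largest odd $k$ with $(Ck)^{nk}\le\sqrt N$, so that $k=\Theta(\log N/\log\log N)$. Using $\phi(\cdot-\mathbf w)$ in place of $\chi_{\mathbf w}$ in Part 3 gives $s(N)=ck^{n/2}N^{-1/2}$. Lemmas 3–5 hold with this $s$ by the same proofs, with the fixed sequence replacing the greedy rule.

For coherent $\rho$ other than the mean, (6) holds when $k^n\ge C\ell_t$ at $N=M_t$ and $\Delta\le cM_t^{-1/2}$. We may take $\log M_t=\Theta(\ell_t^{1/n}\log\ell_t)$, which is $o(\log t)$ for $n\ge2$. Lemma 3 then gives, for large $T$,
$$\mathcal R_T\ge T\exp\big(-C(\log T)^{1/n}\log\log T\big).\qquad\square$$
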